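# A Square-Root Law for Orthogonal Eigenbases of Johnson Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present orthogonal integer bases for the eigenspaces of the Johnson graph $J(n,k)$, $k\le n/2$, that make the largest support of a basis vector small. Let $N=\binom nk$, and consider an eigenspace of dimension $\mu$. Over all orthogonal bases of this space, the minimum of the largest support is $\Theta(N/\sqrt\mu)$ when $k$ is fixed, and $N^{1+o(1)}/\sqrt\mu$ when $k=o(n)$. For fixed $k$, the eigenspace of the least eigenvalue therefore has an orthogonal basis with $O(\sqrt N)$ nonzero entries in every vector, while the standard basis contains a vector with $N$. For fixed $k$ we also find the optimal trade-off between largest and total support, as long as the largest support is a suitable polylogarithmic factor below $N$. Over the whole range $k\le n/2$, a largest support of $N^{1-\Omega(1)}$ is possible exactly when $\mu\ge N^{\Omega(1)}$.

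## 1 Introduction

Two $k$-subsets of $[n]=\{1,\dots,n\}$ are adjacent in the Johnson graph $J(n,k)$ when one is obtained from the other by exchanging a single element. In this work we ask how sparse the densest vector of an orthogonal eigenbasis can be made.

We take $k\le n/2$ and write $N=\binom nk$. The eigenspaces are $M_0,\dots,M_k$, where $M_d$ has eigenvalue $(k-d)(n-k-d)-d$ and dimension $\mu_d=\binom nd-\binom n{d-1}$. Since $M_0$ consists of the constants, we assume $1\le d\le k$. The *width* of a basis is the largest number of nonzero entries in one of its vectors, and its *size* is the total number. Let $W(n,k,d)$ be the least width of a real orthogonal basis of $M_d$.

Projection onto these eigenspaces underlies Diaconis's spectral analysis of data on subsets [5]. In an orthogonal basis each coordinate of a projection is one inner product, and the coordinates can be computed independently. The width is the largest number of data entries that any one of these computations reads.

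Filmus [6] and Srinivasan [15] describe the standard orthogonal eigenbasis. Abascal, Bah, Banuelos, Uminsky and Vasquez [1] generate it exactly in time $O(k^2N^2)$ and show how to generate its vectors in parallel. Iglesias and Natale [10] change coordinates to it in $O(nN)$ operations. For fixed $k$, this basis has width $(1-o(1))N$ on every eigenspace.

Single eigenvectors can be far sparser. Vorob'ev, Mogilnykh and Valyuzhenich [16] prove that the minimum support in $M_d$ is $2^d\binom{n-2d}{k-d}$ when $k$ is fixed and $n$ is large; see [14] for a survey. Frankl and Graham [7] give a basis of vectors with this support, but it is not orthogonal. For the complete graph, Cheon and Shader [3] show that the least size of an orthogonal eigenbasis has order $n\log n$. We know of no published determination of $W(n,k,d)$.

We prove that, with an absolute constant $C_1$,
$$\frac{N}{\sqrt{5\mu_d}}\;\le\;W(n,k,d)\;\le\;C_1^d\binom kd\frac{N}{\sqrt{\mu_d}}\qquad(1\le d\le k\le n/2).$$
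For fixed $k$ this gives $W=\Theta(n^{k-d/2})$, the geometric mean of the Frankl–Graham and Filmus widths. For $k=o(n)$ the two bounds agree up to a factor $N^{o(1)}$.

We prove two further results. First, for fixed $k$ and $N/\sqrt{\mu_d}\le s\le N/\log^dn$, width $O(s)$ can be attained with size $O(N^2/s)$, and this is optimal. Second, when $d$ is at least a constant fraction of $n$, a separate construction gives width $N^{1-\Omega(1)}$. We do not determine the exponent in that range. All our bases are integral.

Our starting point is the family of products $\chi_{A,B}$ that Filmus's formula sums over. These are sparse and form a tight frame, but there are far too many of them. We compress the frame by averaging over blocks. We then make it orthogonal by storing its linear relations in other very sparse eigenvectors.

Several ingredients are known. The last step is Naimark dilation [9]. The basis used inside a block is the Clebsch–Gordan tree basis [12]. Overcomplete families like our averaged frame appear in the study of $SU(2)$ invariants [8], and our basis of relations follows the idea of Alpert's multiwavelets [2].

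## 2 Orthogonal Bases for Johnson Matrices

For a finite set $X$, let $\mathcal P(X)$ be the space of rational multilinear polynomials in the variables $x_i$, $i\in X$. We declare the monomials $x_S=\prod_{i\in S}x_i$ orthonormal, and identify rational vectors on $J(n,k)$ with homogeneous polynomials of degree $k$. We write $\operatorname{nz}(f)$ for the number of nonzero coefficients of $f$, and $ff^*$ for the operator $z\mapsto\langle z,f\rangle f$. Logarithms have base 2.

Let $U_Xx_S=\sum_{i\in X\setminus S}x_{S\cup\{i\}}$, with adjoint $D_X=\sum_i\partial/\partial x_i$. The *harmonic* space $H_a(X)$ is the kernel of $D_X$ in degree $a$. An *$a$-matching* $Q$ is a set of $a$ disjoint pairs, and we put
$$\chi_Q=\prod_{\{i,i'\}\in Q,\ i<i'}(x_i-x_{i'}).$$
Up to sign, these are the polynomials $\chi_{A,B}$ of [1, 6]. We use three standard facts [4, 6, 11].

**(F1)** $\mathcal P(X)$ is the orthogonal sum of the spaces $U^rH_a(X)$ with $0\le a\le|X|/2$ and $0\le r\le w$, where $w=|X|-2a$. For $f,g\in H_a(X)$,
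$$DU^rf=r(w-r+1)U^{r-1}f,\qquad \langle U^rf,U^rg\rangle=\frac{r!\,w!}{(w-r)!}\langle f,g\rangle .$$

**(F2)** $H_a(X)$ has dimension $\binom{|X|}a-\binom{|X|}{a-1}$, contains $\chi_Q$ for every $a$-matching $Q$, and is absolutely irreducible under the symmetric group $S_X$. For $Y\subseteq X$, its restriction to $S_Y$ is a sum of copies of spaces $H_{a'}(Y)$ with $a'\ge a-|X\setminus Y|$.

**(F3)** $M_d$ is spanned by $U^{k-d}H_d([n])$.

We call $U^{k-d}f$ the *lift* of $f\in H_d([n])$. Lifting preserves orthogonality by (F1), and
$$\operatorname{nz}(U^{k-d}f)\le\binom{n-d}{k-d}\operatorname{nz}(f)\le\binom kd N\Big(\frac dn\Big)^d\operatorname{nz}(f).\tag{1}$$
So it is enough to build rational orthogonal bases of $H_d([n])$, lift them, and clear denominators.

### 2.1 Example for $J(8,1)$

Put $y_i=x_{2i-1}+x_{2i}$ and $z_i=x_{2i-1}-x_{2i}$. Then $M_1$ is spanned by the four vectors $z_i$ and the six vectors $y_i-y_j$. The latter span only three dimensions, and the three 4-cycles of $K_4$ give an orthogonal basis of their relations.

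We assign $z_1,z_2,z_3$ to these cycles. To each $y_i-y_j$ we add, with signs, the $z$'s of the cycles through the edge $ij$. Table 1 shows the result. Filmus's basis contains $(1,\dots,1,-7)$ and has width 8.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y_1-y_2+z_2+z_3$ | 1 | 1 | 0 | −2 | 1 | −1 | 0 | 0 |
| $y_1-y_3+z_1-z_2$ | 2 | 0 | −1 | 1 | −1 | −1 | 0 | 0 |
| $y_1-y_4-z_1-z_3$ | 0 | 2 | 0 | 0 | −1 | 1 | −1 | −1 |
| $y_2-y_3-z_1+z_3$ | −1 | 1 | 1 | 1 | 0 | −2 | 0 | 0 |
| $y_2-y_4+z_1+z_2$ | 1 | −1 | 2 | 0 | 0 | 0 | −1 | −1 |
| $y_3-y_4-z_2+z_3$ | 0 | 0 | −1 | 1 | 2 | 0 | −1 | −1 |
| $z_4$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | −1 |

*Table 1: An orthogonal basis of $M_1$ for $J(8,1)$ with width 5.*

### 2.2 A Lower Bound

**Theorem 1.** *Every real orthogonal basis of $M_d$ satisfies $\mathrm{width}\cdot\mathrm{size}\ge N^2/5$. Hence $W(n,k,d)\ge N/\sqrt{5\mu_d}$.*

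*Proof.* The projection onto $M_d$ is $P=\sum_v vv^*/\|v\|^2$, summed over the basis. It therefore has at most $\sum_v\operatorname{nz}(v)^2\le\mathrm{width}\cdot\mathrm{size}$ nonzero entries. We show that it has at least $N^2/5$.

By symmetry $P(S,T)=\phi(|S\setminus T|)$ for some function $\phi$, and $\phi(0)=\mu_d/N>0$. For $1\le j\le k$, the eigenvalue equation expresses $j^2\phi(j-1)$ as a linear combination of $\phi(j)$ and $\phi(j+1)$, the last term being absent when $j=k$. If $\phi(k)=0$, or if two consecutive values vanish, this forces $\phi(0)=0$. So every zero $j$ of $\phi$ has $0<j<k$ and $\phi(j\pm1)\ne0$.

The value $\phi(j)$ occupies $v_j=\binom kj\binom{n-k}j$ positions in each row. For $0<j<a$,
$$\binom a{j-1}\binom a{j+1}\Big/\binom aj^2=\frac j{j+1}\cdot\frac{a-j}{a-j+1}\ge\frac14 .$$
Thus $v_j\le4\sqrt{v_{j-1}v_{j+1}}\le2(v_{j-1}+v_{j+1})$ for $0<j<k$. Summing over the zeros of $\phi$, each row has at most four times as many zero entries as nonzero entries.

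The second claim follows because $\mathrm{size}\le\mu_d\cdot\mathrm{width}$. ∎

### 2.3 Sectors

Partition $X$ into blocks $X_1,\dots,X_m$. In each block, fix an orthogonal basis of $\bigoplus_aH_a(X_i)$ consisting of homogeneous polynomials.

**Definition 2.1.** A *label* is a product $\tau=\tau_1\cdots\tau_m$ of one basis element from each block. Put $w_i=|X_i|-2\deg\tau_i$. For an integer vector $r$ with $0\le r_i\le w_i$, put $\tau[r]=\prod_iU_{X_i}^{r_i}\tau_i$.

The *sector* $V(\tau,j)$ is the space of harmonic polynomials in the span of the $\tau[r]$ with $\sum_i r_i=j$. For $T\subseteq[m]$, the subspace $V_T(\tau,j)$ is defined in the same way, using only those $r$ that vanish outside $T$.

**Lemma 1.**

1. *$H_d(X)$ is the orthogonal sum of the sectors $V(\tau,d-\deg\tau)$ over the labels of degree at most $d$.*
2. *We have $\dim V_T(\tau,j)\le\binom{|T|+j}j$. Every $f\in V_T(\tau,j)$ has $\operatorname{nz}(f)\le\operatorname{nz}(\tau)\binom{|X_T|}j$, where $X_T=\bigcup_{i\in T}X_i$.*
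3. *If $m=2$, then $\dim V(\tau,j)\le1$, and a nonzero element has a nonzero coefficient on every $\tau[r]$ with $r_1+r_2=j$.*

*Proof.* By (F1), the $\tau[r]$ form an orthogonal basis of $\mathcal P(X)$. Writing $\epsilon_i$ for the unit vectors,
$$D\tau[r]=\sum_{i:\,r_i>0}r_i(w_i-r_i+1)\,\tau[r-\epsilon_i],\qquad\|\tau[r]\|^2=\|\tau\|^2\prod_i\frac{r_i!\,w_i!}{(w_i-r_i)!}.\tag{2}$$
So $D$ preserves the span belonging to each label, which proves (1).

For (2), count the vectors $r$. Every monomial that occurs is a monomial of $\tau$ times a monomial of degree $j$ in the variables of $X_T$.

For (3), the allowed values of $r_1$ form an interval. By the formula for $D\tau[r]$, harmonicity relates each two consecutive coefficients by a linear equation whose two multipliers are nonzero. ∎

## 3 Our Algorithm

The input is $n$, $k$, $d$ and a real parameter $\theta$ with $1\le\theta\le\sqrt{n/d}$. Put
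$$\lambda=n/d,\qquad b=\lambda/\theta,\qquad K=2^{20},$$
so that $\sqrt\lambda\le b\le\lambda$. Let $c$ be the power of two with $Kb\le c<2Kb$. Cut $[n]$ into $m=\lceil n/c\rceil$ consecutive blocks of length $c$, the last possibly shorter.

We assume that $\lambda\ge\lambda_0$, a sufficiently large absolute constant. Smaller $\lambda$ will be trivial.

A sector $V(\tau,j)$ of $H_d([n])$ is *heavy* if $j\ge1$ and $\operatorname{nz}(\tau)\lambda^j>b^d$, and *light* otherwise. A *spare vector* is a product of $d$ distinct differences $x_{2i-1}-x_{2i}$. We will see that each spare vector spans a light sector of its own.

> **Algorithm 1.** An orthogonal basis of $M_d$ with small width.
>
> 1. Build the tree basis in each block (Section 3.1).
> 2. For each nonzero heavy sector:
>    - (a) find a frame of sparse vectors (Lemma 3);
>    - (b) find an orthogonal basis of its relations (Lemma 4);
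>    - (c) reserve four unused spare vectors for each of these relations;
>    - (d) output the orthogonal basis given by Lemma 5.
> 3. Output an orthogonal basis of each light sector, except those spanned by reserved vectors.
> 4. Lift every output and clear denominators.

### 3.1 Tree Bases

A *node* is a set with at least two elements of the form $\{i2^h+1,\dots,(i+1)2^h\}\cap[n]$, where $2^h\le c$. Each node is the disjoint union of two children, which are nodes or singletons.

A singleton has the harmonic basis $\{1\}$. At a node $v$, apply Lemma 1 to its two children and take one nonzero vector from each nonzero sector $V(\tau'\tau'',j)$. We record $j_v=j$, and we take $\tau'\tau''$ itself when $j=0$. This builds an orthogonal harmonic basis of each block.

By induction, a label $\tau$ is determined by its numbers $j_v$, and
$$\deg\tau=\sum_vj_v,\qquad\operatorname{nz}(\tau)\le\prod_v|v|^{j_v}\le c^{\deg\tau}.\tag{3}$$
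At the node $\{2i-1,2i\}$ we use the basis $1,\ x_{2i-1}-x_{2i}$. Every spare vector is then a label of degree $d$, so it spans a sector with $j=0$.

**Lemma 2.** *For $0\le a\le d$ we have $\sum_{\deg\tau=a}\operatorname{nz}(\tau)\le(8K)^d(\lambda\log\lambda)^a$.*

*Proof.* Let $y=1/(4K\lambda\log\lambda)$. Then $y|v|\le1/2$ for every node. Each point lies in at most $\log c\le2\log\lambda$ nodes, so $\sum_v|v|\le2n\log\lambda$. By (3), the sum in the statement is at most
$$y^{-a}\prod_v(1-y|v|)^{-1}\le y^{-a}\exp\Big(2y\sum_v|v|\Big)\le y^{-a}e^{d/K}\le2^dy^{-a}.\qquad∎$$

### 3.2 Frames and Their Relations

**Definition 3.1.** A *frame* for a rational inner product space $Z$ is a finite family $(f_\alpha)_{\alpha\in I}$ in $Z$, with positive rational weights $p_\alpha$, such that $\sum_\alpha p_\alpha f_\alpha f_\alpha^*$ is the identity on $Z$.

A *relation* is a vector $\kappa\in\mathbb Q^I$ with $\sum_\alpha\kappa(\alpha)f_\alpha=0$. We give $\mathbb Q^I$ the inner product $\sum_\alpha\kappa(\alpha)\kappa'(\alpha)/p_\alpha$.

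**Lemma 3.** *Every nonzero sector $V(\tau,j)$ with $j\ge1$ has a frame in which each $f_\alpha$ lies in $V_{T_\alpha}(\tau,j)$ for a set $T_\alpha$ of at most $2j$ blocks. Each set occurs as $T_\alpha$ at most $8^j$ times.*

*Proof.* Take disjoint sets $Y_i$ of sizes $w_i$, with union $Y$. By (2), the map $1[r]\mapsto\tau[r]$ commutes with $D$ and multiplies all inner products by $\|\tau\|^2$. It also respects the subspaces $V_T$. We may therefore assume that the blocks are the $Y_i$ and that $\tau=1$.

The sector $V$ is now the part of $H_j(Y)$ fixed by $\prod_iS_{Y_i}$. Averaging over this group is the orthogonal projection $E$ of $H_j(Y)$ onto $V$. By (F2) and Schur's lemma, the sum of $\chi_Q\chi_Q^*$ over all $j$-matchings $Q$ of $Y$ is a positive rational scalar on $H_j(Y)$. Hence a positive rational multiple of
$$\sum_Q(E\chi_Q)(E\chi_Q)^*$$
is the identity on $V$.

Group the terms according to the set $T$ of blocks that $Q$ meets. Then $|T|\le2j$, and each group sums to a positive semidefinite rational operator $G_T$ with range in $V_T$.

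If $G_Tz\ne0$, subtracting $(G_Tz)(G_Tz)^*/\langle z,G_Tz\rangle$ lowers the rank and preserves semidefiniteness. Repeating this writes $G_T$ as a sum of at most $\dim V_T\le\binom{3j}j\le8^j$ terms $pff^*$, with $p>0$ rational and $f\in V_T$. ∎

**Lemma 4.** *The relations of this frame have an orthogonal basis in which each index $\alpha$ belongs to the support of at most $3\cdot81^j\max\{1,m/j\}^j$ vectors.*

*Proof.* Let $L\ge0$ be least with $2j2^L\ge m$, so that $2^L\le\max\{1,m/j\}$. For $0\le\ell\le L$, cut $[m]$ into consecutive intervals of length $2^\ell$, the last possibly shorter. Put two indices in the same *$\ell$-class* when their sets $T_\alpha$ meet the same intervals. Let all of $I$ be a single $(L+1)$-class.

Each $(\ell+1)$-class splits into at most $9^j$ classes of level $\ell$. For $\ell<L$, there are three possibilities for each of at most $2j$ intervals. For $\ell=L$, there are at most $2j$ intervals altogether.

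The frame vectors of an $\ell$-class, $\ell\le L$, lie in one space $V_T$ with $|T|\le2j2^\ell$. They therefore span a space of dimension at most
$$\binom{2j2^\ell+j}j\le(9\cdot2^\ell)^j .$$

Let $R_G$ be the space of relations supported on a class $G$. For each $0$-class, choose an orthogonal basis of $R_G$. It has at most $8^j$ elements.

For each $(\ell+1)$-class $G$, choose an orthogonal basis of the orthogonal complement of $\bigoplus_{G'}R_{G'}$ in $R_G$, where $G'$ runs over the $\ell$-classes inside $G$. The dimension of this complement is at most
$$\sum_{G'}\big(|G'|-\dim R_{G'}\big)\le9^j(9\cdot2^\ell)^j .$$

Together these choices form an orthogonal basis of $R_I$. An index lies in one class at each level, so it meets at most $8^j+81^j\sum_{\ell\le L}2^{\ell j}\le3\cdot81^j2^{Lj}$ of the chosen vectors. ∎

### 3.3 From Frames to Bases

The next lemma is Naimark dilation over $\mathbb Q$. We use Meyer's theorem: a nondegenerate indefinite rational quadratic form in five variables has a nontrivial rational zero [13, Chapter IV]. It implies that a four-dimensional rational inner product space contains a vector of any prescribed positive rational squared length.

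**Lemma 5.** *Let $(f_\alpha)$ be a frame for a subspace $Z$, and let $\kappa_1,\dots,\kappa_q$ be an orthogonal basis of its relations. Let $A_1,\dots,A_q$ be four-dimensional subspaces orthogonal to $Z$ and to one another. Then $Z\oplus A_1\oplus\dots\oplus A_q$ has an orthogonal basis consisting of three vectors from each $A_s$ and, for each $\alpha$, one vector*
$$u_\alpha\in f_\alpha+\sum_{s:\ \kappa_s(\alpha)\ne0}A_s .$$

*Proof.* Let $F:\mathbb Q^I\to Z$ send the unit vector $\epsilon_\alpha$ to $f_\alpha$. Its adjoint is $F^*z=\sum_\alpha p_\alpha\langle z,f_\alpha\rangle\epsilon_\alpha$, so $FF^*$ is the identity. Thus $F^*F$ is the orthogonal projection onto $(\ker F)^\perp$, and $|I|=\dim Z+q$.

Choose $a_s\in A_s$ with $\|a_s\|^2=\|\kappa_s\|^2$, and set
$$u_\alpha=f_\alpha+\sum_s\frac{\langle\epsilon_\alpha,\kappa_s\rangle}{\|\kappa_s\|^2}\,a_s .$$
Splitting $\epsilon_\alpha$ along $(\ker F)^\perp$ and $\ker F$ gives $\langle u_\alpha,u_\beta\rangle=\langle\epsilon_\alpha,\epsilon_\beta\rangle$. By dimension, the $u_\alpha$ form an orthogonal basis of $Z\oplus\operatorname{span}(a_1,\dots,a_q)$. Finally, complete each $a_s$ to an orthogonal basis of $A_s$. ∎

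### 3.4 Proof of Correctness

We repeatedly use $d^j/j!\le e^d$, which gives $\binom xj\le e^d(x/d)^j$. Put $\nu=2+m/d$. Since $\nu\le3+\theta/K$ and $\lambda$ is large,
$$\nu\le4\theta,\qquad\nu\le2\sqrt\lambda/K\le\sqrt\lambda\le b.\tag{4}$$
For $j\le d$, the number of sets of at most $2j$ blocks is at most $\binom{m+2j}{2j}\le e^d\nu^{2j}$. A frame from Lemma 3 therefore satisfies
$$|I|\le22^d\nu^{2j}.\tag{5}$$

**Theorem 2.** *For $\lambda\ge\lambda_0$, Algorithm 1 never runs out of spare vectors, and it returns an orthogonal basis of $M_d$.*

*Proof.* Fix $j$ with $1\le j\le d$. We claim that the heavy sectors with this $j$ have at most $(\lambda/12)^d$ frame vectors in total.

Suppose first that $j\ge d/4$. The labels of degree $d-j$ are orthogonal, so there are at most $\binom n{d-j}\le e^d\lambda^{d-j}$ of them. By (4) and (5), their frames contain at most
$$(60\lambda)^d(2/K)^{2j}\le(60\lambda)^d(2/K)^{d/2}\le(\lambda/12)^d$$
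vectors.

Now suppose that $j<d/4$. The label of a heavy sector has $\operatorname{nz}(\tau)>\lambda^{d/2-j}$. By Lemma 2, there are at most $(8K\sqrt\lambda\log\lambda)^d$ such labels. Each frame has at most $22^d\lambda^{d/4}$ vectors, so the total is at most $(176K\lambda^{3/4}\log\lambda)^d$. This is at most $(\lambda/12)^d$ once $\lambda_0$ is large, which proves the claim.

A frame has fewer independent relations than vectors. The algorithm therefore reserves at most
$$4d(\lambda/12)^d\le(\lambda/3)^d\le\binom{\lfloor n/2\rfloor}d$$
spare vectors, and the right side is the number available.

Different heavy sectors use disjoint sets of spare vectors. By Lemmas 1 and 5, the outputs form an orthogonal basis of $H_d([n])$. Their lifts form one of $M_d$. ∎

## 4 Support Complexity

### 4.1 Width and Size

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $1\le d\le k\le n/2$ and $1\le\theta\le\sqrt{n/d}$, the space $M_d$ has an orthogonal basis of integer vectors with*
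$$\mathrm{width}\le C^d\binom kd\frac N{\theta^d},\qquad\mathrm{size}\le C^d\binom kdN\max\{\theta,\log(n/d)\}^d .$$

*Proof.* Write $x\lesssim y$ when $x\le C_0^dy$ for an absolute constant $C_0$. By (1), it suffices to find a basis of $H_d([n])$ with
$$\mathrm{width}\lesssim b^d,\qquad\mathrm{size}\lesssim\big(\lambda\max\{\theta,\log\lambda\}\big)^d .$$
If $\lambda<\lambda_0$, then $\binom nd\lesssim1$ and any rational orthogonal basis will do. Otherwise we run Algorithm 1 and examine its three kinds of output before lifting.

*Light sectors.* By Lemma 1, a vector of $V(\tau,j)$ has $\operatorname{nz}\lesssim\operatorname{nz}(\tau)\lambda^j$. This is $\lesssim b^d$, by the definition of a light sector when $j\ge1$ and by (3) when $j=0$. The dimension is at most $\binom{m+j}j\lesssim\nu^j\lesssim\theta^j$. So the sector contributes $\lesssim\operatorname{nz}(\tau)(\lambda\theta)^j$ to the size.

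*Heavy sectors.* By Lemmas 1 and 3,
$$\operatorname{nz}(f_\alpha)\le\operatorname{nz}(\tau)\binom{2jc}j\lesssim\operatorname{nz}(\tau)b^j .$$
A vector in $A_s$ has at most $4\cdot2^d$ monomials. Also $\max\{1,m/j\}^j\le(\nu d/j)^j\le e^d\nu^j$. Lemmas 4 and 5, with (4) and then (3), now give
$$\operatorname{nz}(u_\alpha)\lesssim\operatorname{nz}(\tau)b^j+\nu^j\lesssim\operatorname{nz}(\tau)b^j\lesssim b^d .$$
By (5), the $u_\alpha$ of this sector contribute $\lesssim\operatorname{nz}(\tau)(\nu^2b)^j\lesssim\operatorname{nz}(\tau)(\lambda\theta)^j$ to the size.

*The remaining vectors of the $A_s$.* There are at most $\binom nd\lesssim\lambda^d$ of these, each with at most $4\cdot2^d$ monomials.

This proves the bound on the width. Summing over labels with Lemma 2,
$$\mathrm{size}\lesssim\lambda^d+\sum_{j=0}^d(\lambda\log\lambda)^{d-j}(\lambda\theta)^j\lesssim\big(\lambda\max\{\theta,\log\lambda\}\big)^d.\qquad∎$$

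**Corollary 1.** *There is an absolute constant $C_1$ such that, for all $1\le d\le k\le n/2$,*
$$\frac N{\sqrt{5\mu_d}}\le W(n,k,d)\le C_1^d\binom kd\frac N{\sqrt{\mu_d}} .$$
*Thus $W=\Theta(n^{k-d/2})$ for fixed $k$. If $k=o(n)$, then $W=N^{1+o(1)}/\sqrt{\mu_d}$, and in particular $W(n,k,k)=N^{1/2+o(1)}$.*

*Proof.* Apply Theorem 1, and Theorem 3 with $\theta=\sqrt{n/d}$, using $\mu_d\le(en/d)^d$. For the asymptotic statements, note that
$$C_1^d\binom kd\le(2C_1)^k,\qquad N\ge(n/k)^k,\qquad \frac N{k+1}\le\mu_k\le N.\qquad∎$$

**Corollary 2.** *Fix $k$, and let $N/\sqrt{\mu_d}\le s\le N/\log^dn$. Then $M_d$ has an orthogonal integer basis of width $O(s)$ and size $O(N^2/s)$. Every orthogonal basis of width $O(s)$ has size $\Omega(N^2/s)$.*

*Proof.* Use Theorem 3 with $\theta=\min\{(N/s)^{1/d},\sqrt{n/d}\}$, and Theorem 1. ∎

### 4.2 Comparison with Filmus's Construction

Filmus's basis contains the polynomial $\chi_B=\sum_A\prod_i(x_{A_i}-x_{B_i})$ for $B=(n-d+1,\dots,n)$. Here $A$ runs over all sequences of $d$ distinct elements of $[n-d]$. At every $k$-set disjoint from $B$, this polynomial takes the value $k!/(k-d)!$. So the basis has width at least $\binom{n-d}k$ on $M_d$.

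When $d=k$, the same polynomial spans the sector $V(1,k)$ for the two blocks $[n-k]$ and $B$. By Lemma 1, all $N$ of its entries are nonzero. The same argument applies to every tree basis whose root splits $[n]$ into two parts with at least $k$ elements each.

Table 2 compares the resulting orders of growth.

| Basis of $M_d$ | Orthogonal | Width |
|---|---|---|
| Frankl–Graham [7] | no | $\Theta(n^{k-d})$ |
| Filmus [1, 6] | yes | $\Theta(n^k)$ |
| Algorithm 1 with $\theta=\sqrt{n/d}$ | yes | $\Theta(n^{k-d/2})$, optimal |

*Table 2: Widths for fixed $k$ as $n\to\infty$.*

These comparisons concern the supports only. Our constants are very large, and we make no claim about the running time of Algorithm 1 or the magnitude of its entries.

## 5 Eigenspaces of Linear Degree

When $k$ is proportional to $n$, the factor $C_1^d\binom kd$ can make the upper bound of Corollary 1 trivial. A second use of Lemma 5 still saves a power of $N$.

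**Theorem 4.** *For each $0<\gamma\le1/2$ there is a $\delta>0$ with the following property. If $n$ is sufficiently large and $\gamma n\le d\le k\le n/2$, then $M_d$ has an orthogonal integer basis of width at most $N^{1-\delta}$.*

*Proof.* Let $u=\lfloor d/4\rfloor$ and $t=\lfloor\eta n\rfloor$, where $0<\eta\le\gamma/8$ will be chosen later. For large $n$ we have $t\ge1$ and $u-t\ge\gamma n/8-1>0$. We use twice the bound
$$\binom na p^a(1-p)^{n-a}\ge\frac1{n+1}\qquad\text{for }p=a/n,\tag{6}$$
which holds because $a$ is a mode of the binomial distribution.

For a $t$-matching $Q$, let $P_Q=\prod_{\{i,i'\}\in Q}\frac12(1-(i\ i'))$, where $(i\ i')$ is the transposition. This is the orthogonal projection onto the polynomials that change sign under each swap in $Q$. Call $f$ *thin* if $P_Qf=f$ for some $t$-matching $Q$.

The lift of a thin vector is thin, so its monomials contain exactly one element of each pair of $Q$. By (6) with $p=k/n$, their number is at most
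$$2^t\binom{n-2t}{k-t}\le(n+1)N\big(2p(1-p)\big)^t\le(n+1)2^{-t}N .\tag{7}$$
We construct an orthogonal basis of $H=H_d([n])$ in which every vector is a sum of at most two thin vectors.

*The decomposition.* Let $Q_0$ consist of the pairs $\{2i-1,2i\}$ with $i\le u$, and let $Y=[n]\setminus[2u]$. For $R\subseteq Q_0$, let $H_R$ be the part of $H$ that is odd under the swaps in $R$ and even under the other swaps in $Q_0$. Then $H$ is the orthogonal sum of the $H_R$. Every vector of $H_R$ is thin when $|R|\ge t$.

Fix $R_0\subseteq Q_0$ with $|R_0|=t$, and put
$$Z=\bigoplus_{|R|<t}H_R,\qquad A=\bigoplus_{R\supseteq R_0}H_R .$$
The space $A$ is orthogonal to $Z$ and consists of thin vectors. It equals $\chi_{R_0}$ times the harmonic space of degree $d-t$ on the other $n-2t$ points. Hence
$$\dim A\ge\frac1{n+1}\binom{n-2t}{d-t}\ge\frac1{n+1}\Big(\frac\gamma2\Big)^{2t}\binom nd .\tag{8}$$

*The dimension of $Z$.* Form a product basis of $\mathcal P([n])$ by taking a monomial on $Y$ and, on each pair of $Q_0$, one of $1$, $x_ix_{i'}$, $x_i+x_{i'}$ and $x_i-x_{i'}$. Give an element of degree $a$ the weight $p^a(1-p)^{n-a}$, now with $p=d/n$.

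These weights form a probability distribution. Under it, each pair independently carries the factor $x_i-x_{i'}$ with probability $p(1-p)\ge\gamma/2$. The space $Z$ lies in the span of the elements of degree $d$ with fewer than $t$ such factors. By (6) and a union bound,
$$\dim Z\le(n+1)\binom nd\binom ut(1-\gamma/2)^{u-t}.\tag{9}$$

*A thin frame for $Z$.* The space $Z$ is invariant under $S_Y$. By (F2), it is an orthogonal sum of isotypic components $Z_a$ of type $H_a(Y)$, with $a\ge d-2u\ge t$.

The sum of $P_Q$ over all $t$-matchings $Q$ of $Y$ is central in $\mathbb Q[S_Y]$, so it acts on $Z_a$ as a rational scalar. This scalar is positive. Indeed, every $P_Q$ is positive semidefinite, and for an $a$-matching $Q'$ of $Y$ the vector $\chi_{Q'}$ is fixed by $P_Q$ whenever $Q\subseteq Q'$.

Fix a $2t$-set $T\subseteq Y$. The operators $P_Q$ for matchings with vertex set $T$ act only on the tensor factor $\mathcal P(T)$, which has dimension $4^t$. They therefore span a space of dimension at most $16^t$. By Carathéodory's theorem for cones, their sum is a positive rational combination of at most $16^t$ of them.

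It follows that the identity on $Z_a$ is a positive rational combination of at most $\binom n{2t}16^t$ projections $P_Q$. Take an orthogonal basis of each corresponding range $P_QZ_a$, for every $a$. These vectors form a frame for $Z$, all of them are thin, and
$$|I|\le\binom n{2t}16^t\dim Z .$$

*Dilation.* Combining this with (8) and (9),
$$\frac{|I|}{\dim A}\le2(n+1)^2\left[\binom n{2t}\binom nt\Big(\frac8\gamma\Big)^{2t}\right]e^{-\gamma^2n/16}.$$
If $\eta$ is small enough in terms of $\gamma$, the bracket is at most $e^{\gamma^2n/32}$. The ratio is then at most $1/4$ for large $n$.

We can therefore apply Lemma 5 to any orthogonal basis of the relations, with the $A_s$ spanned by disjoint quadruples from an orthogonal basis of $A$. Complete its output with the unused basis vectors of $A$ and with orthogonal bases of the remaining $H_R$.

Each $u_\alpha$ is a thin frame vector plus a vector of $A$, and every other output is thin. By (7) and $N\le2^n$, the lifted basis has width at most $2(n+1)2^{-t}N\le N^{1-\eta/2}$ for large $n$. ∎

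**Corollary 3.** *For each $\varepsilon>0$ there is a $\delta>0$ such that, for all $1\le d\le k\le n/2$ with $N$ sufficiently large,*
$$\mu_d\ge N^\varepsilon\quad\Longrightarrow\quad W(n,k,d)\le N^{1-\delta}.$$
*Conversely, $W(n,k,d)\le N^{1-\delta}$ implies $\mu_d\ge N^{2\delta}/5$. In particular, $W(n,k,k)\le N^{1-\delta}$ for an absolute $\delta>0$ and all sufficiently large $N$.*

*Proof.* Let $\beta=(2C_1)^{-4/\varepsilon}$. If $k\le\beta n$, then $(2C_1)^k\le N^{\varepsilon/4}$, and Corollary 1 gives $W\le N^{1-\varepsilon/4}$.

If $k>\beta n$, then $\binom nd\ge N^\varepsilon\ge2^{\varepsilon\beta n}$. This forces $d\ge\gamma n$ for some $\gamma>0$ depending only on $\varepsilon$, and Theorem 4 applies.

The converse is Theorem 1. The last claim follows from $\mu_k\ge N/(k+1)$ and $k\le\log N$. ∎

Some dependence on $k$ in Corollary 1 is necessary. Take $n=2k$ and a nonzero $f\in H_1([n])$, and choose $i,i'$ at which its coefficients differ. The lift of $f$ takes different values at $S\cup\{i\}$ and $S\cup\{i'\}$ for every $(k-1)$-set $S$ avoiding both points. So it has at least $\binom{n-2}{k-1}\ge N/4$ nonzero entries, although $N/\sqrt{\mu_1}=o(N)$. We leave open the exact dependence on $k$, and the exponent of $W(n,k,d)$ when $d$ is proportional to $n$.
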